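\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\gopt}{\gamma_{\rm opt}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{A short proof of the convergence rate\\ in fitted value shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the consistency and convergence rate that Ham and Rothman established for their estimator of the optimal tuning parameter in fitted value shrinkage. The proof consists of one variance calculation, one identity, and Chebyshev's inequality. It handles their three asymptotic regimes together and replaces Gaussian errors by errors with a finite fourth moment. The resulting rate is faster than theirs for strong signals, and its order is exact in the Gaussian case. The same variance calculation leads to a short proof of their high-dimensional consistency results.
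\end{abstract}

\section{Introduction}

We study the fixed-design linear regression model
\begin{equation}\label{model}
Y=\mu+\varepsilon,\qquad \mu=X\beta .
\end{equation}
The matrix $X\in\RR^{n\times p}$ has rank $r\ge2$, and its first column is $1_n=(1,\dots,1)'$. The errors $\varepsilon_1,\dots,\varepsilon_n$ are iid with
\[
\EE\varepsilon_1=0,\qquad \EE\varepsilon_1^2=\sigma^2>0,\qquad
\kappa=\EE\varepsilon_1^4/\sigma^4<\infty .
\]
Limits are taken as $n\to\infty$. The error distribution stays fixed, while $p$, $X$, and $\beta$ may change with $n$.

\citet{ham24} estimate $\mu$ by a weighted average of the least-squares fit and the intercept-only fit. Their main theoretical result, given in their Propositions 2 and 3, is that a weight $\hat\gamma$ computed from the F statistic is consistent for the optimal weight $\gopt$, with a rate bound in each of three regimes when the errors are Gaussian.

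We obtain this result from the following observation. The reciprocal of the F statistic equals $(1-\gopt)V/U$, where $U$ and $V$ are two sums of squares, each divided by its own mean. So the error of $\hat\gamma$ is at most $(1-\gopt)|V/U-1|$, and Chebyshev's inequality controls both $U$ and $V$. Section \ref{sec:method} defines the estimator, Section \ref{sec:theory} states the results, and the Supplementary material proves them. The entire proof of the main result is in Sections \ref{pf:bound} and \ref{pf:main}.

\section{Fitted value shrinkage}\label{sec:method}

\subsection{Method description}

Write $P_X$ and $P_1$ for the orthogonal projections onto the column spaces of $X$ and $1_n$, and set
\[
Q=P_X-P_1,\qquad k=r-1,\qquad m=n-r,\qquad
\delta^2=\|Q\mu\|^2,\qquad s=k+\delta^2/\sigma^2 .
\]
For $\gamma\in[0,1]$, the shrunken fit is $\gamma P_XY+(1-\gamma)P_1Y$. It differs from $\mu$ by $P_1\varepsilon+\gamma Q\varepsilon-(1-\gamma)Q\mu$, whose expected squared length is $\sigma^2+\gamma^2k\sigma^2+(1-\gamma)^2\delta^2$. This quadratic in $\gamma$ has its minimum at
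\[
\gopt=\frac{\delta^2}{k\sigma^2+\delta^2}=1-\frac ks .
\]
When $m\ge1$, Ham and Rothman's estimator of $\gopt$ is
\begin{equation}\label{gamhat}
\hat\gamma=\max(0,\,1-1/F),\qquad\text{where}\quad
\frac1F=\frac{\|(I-P_X)Y\|^2/m}{\|QY\|^2/k}.
\end{equation}
Every estimator of $\gopt$ in this paper may be defined arbitrarily on the event $QY=0$.

\subsection{Related work}

The only earlier proof of the rate that we know is the one in \citet{ham24}. For weak signals, it uses the mean and variance of the noncentral F distribution and two chi-squared tail inequalities \citep{laurent00,zhang20}. For strong signals, it uses the independence of the two sums of squares and bounds on inverse moments of the noncentral chi-squared distribution, derived from \citet{xie88}. Our proof needs none of these.

We do owe two ingredients to Ham and Rothman, and we prove both again. Their consistency proof divides each sum of squares by its mean and bounds its variance, and their rate proof notes that truncation cannot increase the error. Our contribution is to see that these two steps already give the rate, provided that one keeps the factor $1-\gopt$ and bounds the denominator $U$ from below in probability. That way of handling a ratio is the familiar one from the delta method.

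\citet{copas97} used the weight $1-1/F$ for prediction. It is a close relative of the shrinkage factor of \citet{james61}, and \citet{beran98} studied such factors as estimators of the best linear shrinkage. \citet{muandet16} analyzed a plug-in estimator of an optimal weight of the same form for kernel means. \citet{steinberger16} derived limiting distributions for the F statistic with random designs and non-Gaussian errors under local alternatives.

\section{Theoretical properties of the tuning parameter estimators}\label{sec:theory}

\subsection{Low-dimensional case}

We begin with a finite-sample bound. Define
\[
\rho=\frac ks\left(\frac1{\sqrt s}+\frac1{\sqrt m}\right).
\]

\begin{prop}\label{bound}
In model \eqref{model}, if $r<n$ and $0<t\le\sqrt s/2$, then
\[
\PP\bigl(|\hat\gamma-\gopt|>2t\rho\bigr)\le 16\kappa/t^2 .
\]
In particular, $\hat\gamma-\gopt=O_P(\rho)$ whenever $s\to\infty$.
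\end{prop}

\noindent
Section \ref{pf:bound} contains the proof. Evaluating $\rho$ gives the main result of \citet{ham24}.

\begin{prop}\label{main}
In model \eqref{model}, let $p/n\to\tau\in[0,1)$, and let $r\to\infty$ or $\delta^2\to\infty$. Then $\hat\gamma-\gopt\to_P0$, and
\[
\hat\gamma-\gopt=
\begin{cases}
O_P(r^{-1/2}) & \text{if }\delta^2=O(r),\\
O_P\bigl((\delta^2/r)^{-3/4}+n^{-1/2}(\delta^2/r)^{-1/2}\bigr) & \text{if } r\to\infty,\ r=o(\delta^2),\\
O_P\bigl((\delta^2)^{-3/4}+n^{-1/2}(\delta^2)^{-1/2}\bigr) & \text{if } r=O(1).
\end{cases}
\]
In the last two cases, the following stronger bound holds:
\begin{equation}\label{faster}
\hat\gamma-\gopt=O_P\bigl((\delta^2/r)^{-3/2}+n^{-1/2}(\delta^2/r)^{-1}\bigr).
\end{equation}
\end{prop}

\noindent
See Section \ref{pf:main} for the proof. To obtain the three rates, Ham and Rothman also assume that the errors are Gaussian and that $r\ge6$ is nondecreasing. As an example of \eqref{faster}, take $r$ bounded and $\delta^2\asymp n$. Their bound is then $O_P(n^{-3/4})$, and ours is $O_P(n^{-3/2})$.

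The next result shows that no faster rate than $\rho$ holds for $\hat\gamma$ under their assumptions.

\begin{prop}\label{sharp}
If the errors in \eqref{model} are Gaussian, $s\to\infty$, and $m\to\infty$, then
\[
\liminf_{n\to\infty}\PP(\hat\gamma-\gopt\ge\rho)\ge1-\Phi(1)>0,
\]
where $\Phi$ is the standard normal distribution function.
\end{prop}

\noindent
We prove this in Section \ref{pf:sharp}. The other results do not depend on it.

\begin{remark}
To shrink toward a submodel with design matrix $X_0$, put $Q=P_X-P_{X_0}$ and $k=r-\rank(X_0)\ge1$. The proofs use only that $Q$ is a nonrandom orthogonal projection of rank $k$. So Propositions \ref{bound}--\ref{sharp} remain true, with $k$ in place of $r$ in Proposition \ref{main}.
\end{remark}

\subsection{High-dimensional case}

Now let $p>n$ and $r=n$, so that $Q=I-P_1$ and $F$ is undefined. For $\alpha>0$, let $K=X(X'X+2n\alpha M)^{-1}X'$, where $M={\rm diag}(0,1,\dots,1)$. The two estimators that \citet{ham24} propose for this setting are
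\[
\bar\gamma=1-\frac{n-1}{n}R,\qquad
\bar\gamma_c=\max\left(0,\,1-\frac{n-1}{\tr(I-K)}R\right),\qquad
\text{where}\quad R=\frac{Y'(I-K)Y}{\|QY\|^2}.
\]
Let $d_1\ge\dots\ge d_n>0$ be the eigenvalues of $XX'$. The following statement combines their Propositions 4 and 5.

\begin{prop}\label{high}
In model \eqref{model} with $p>n=r$, let $\alpha>0$ be allowed to depend on $Y$.
\begin{itemize}
\item[(a)] If $\delta^2=o(n)$ and $d_2/(n\alpha)\to_P0$, then $\bar\gamma-\gopt\to_P0$ and $\bar\gamma_c-\gopt\to_P0$.
\item[(b)] If $n=o(\delta^2)$ and $n\alpha/d_n\to_P0$, then $\bar\gamma-\gopt\to_P0$.
\end{itemize}
\end{prop}

\noindent
The proof, in Section \ref{pf:high}, bounds $R$ for each realization of $Y$. It does not compute moments of $Y'(I-K)Y$, so a data-dependent $\alpha$ causes no difficulty.

\section{Discussion}

The three regimes in Proposition \ref{main} come from a single fact: $1-\hat\gamma$ estimates $1-\gopt$ with relative error $O_P(s^{-1/2}+m^{-1/2})$. The upper bounds depend on the error distribution only through $\sigma^2$ and $\kappa$. Like the propositions of Ham and Rothman, our results are statements in probability about the tuning parameter. We have not studied the expected loss of the fit that uses $\hat\gamma$.

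\appendix
\bigskip
\begin{center}
{\Large Supplementary material}
\end{center}

\section{Technical details}

\subsection{Proof of Proposition \ref{bound}}\label{pf:bound}

\begin{lemma}\label{var}
For every nonrandom orthogonal projection $P$,
\[
\EE\|PY\|^2=\|P\mu\|^2+\sigma^2\tr P
\qquad\text{and}\qquad
\var\|PY\|^2\le8\kappa\sigma^2\,\EE\|PY\|^2 .
\]
\end{lemma}

\begin{proof}
Rescale so that $\sigma=1$. Then $\|PY\|^2=\|P\mu\|^2+\tr P+L+T$, where
\[
L=2(P\mu)'\varepsilon,\qquad
T=\sum_iP_{ii}(\varepsilon_i^2-1)+2\sum_{i<j}P_{ij}\varepsilon_i\varepsilon_j .
\]
Both have mean zero, and $\EE L^2=4\|P\mu\|^2$. The errors are independent and centered, so the summands of $T$ are uncorrelated. Hence
\[
\EE T^2=(\kappa-1)\sum_iP_{ii}^2+2\sum_{i\ne j}P_{ij}^2
\le2\kappa\sum_{i,j}P_{ij}^2=2\kappa\tr P,
\]
where we used $\kappa\ge1$. So the variance is at most $2\EE L^2+2\EE T^2\le8\kappa(\|P\mu\|^2+\tr P)$.
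\end{proof}

\begin{proof}[Proof of Proposition \ref{bound}]
Define
\[
\theta=\frac ks=1-\gopt,\qquad
U=\frac{\|QY\|^2}{\sigma^2s},\qquad
V=\frac{\|(I-P_X)Y\|^2}{\sigma^2m}.
\]
Apply Lemma \ref{var} to $Q$ and to $I-P_X$, noting that $(I-P_X)\mu=0$. It shows that $U$ and $V$ have mean one and variances at most $8\kappa/s$ and $8\kappa/m$. By Chebyshev's inequality, with probability at least $1-16\kappa/t^2$ we have both
\[
|U-1|\le t/\sqrt s\qquad\text{and}\qquad|V-1|\le t/\sqrt m .
\]
On this event $U\ge1/2$, and \eqref{gamhat} reads
\begin{equation}\label{identity}
1-\hat\gamma=\min(1,\,\theta V/U).
\end{equation}
Since $\theta\le1$, truncating at one cannot increase the distance to $\theta$. Therefore
\[
|\hat\gamma-\gopt|\le\Bigl|\frac{\theta V}{U}-\theta\Bigr|
=\theta\,\frac{|V-U|}{U}
\le2\theta\Bigl(\frac t{\sqrt s}+\frac t{\sqrt m}\Bigr)=2t\rho .
\]
If $s\to\infty$, then each fixed $t$ eventually satisfies $t\le\sqrt s/2$, which gives the $O_P$ statement.
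\end{proof}

\subsection{Proof of Proposition \ref{main}}\label{pf:main}

\begin{proof}
The assumptions give $s\to\infty$ and, because $m\ge n-p$, also $m^{-1/2}=O(n^{-1/2})$. By Proposition \ref{bound}, it is enough to bound $\rho$.

First, $\rho\le s^{-1/2}+m^{-1/2}$. This tends to zero, which proves consistency. It is also $O(r^{-1/2})$, since $s\ge r/2$ and $n\ge r$, which proves the first case.

In the other two cases $x=\delta^2/r\to\infty$; for bounded $r$, this holds because the assumptions force $\delta^2\to\infty$. From $1/s\le k/s\le\sigma^2/x$ we get
\[
\rho=O\bigl(x^{-3/2}+n^{-1/2}x^{-1}\bigr)=o\bigl(x^{-3/4}+n^{-1/2}x^{-1/2}\bigr).
\]
This proves \eqref{faster} and the second case. The third follows because $x\asymp\delta^2$ for bounded $r$.
\end{proof}

\subsection{Proof of Proposition \ref{sharp}}\label{pf:sharp}

\begin{proof}
Take $\sigma=1$, and let $\theta$, $U$, and $V$ be as in Section \ref{pf:bound}. With Gaussian errors, $sU\sim\chi^2_k(\delta^2)$ and $mV\sim\chi^2_m$ are independent. The $j$th cumulant of $\chi^2_k(\delta^2)$ is $2^{j-1}(j-1)!\,(k+j\delta^2)$. So $U-V$ has mean zero and variance
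\[
v^2=\frac{2k+4\delta^2}{s^2}+\frac2m\ge\frac2s+\frac2m\ge\Bigl(\frac\rho\theta\Bigr)^2 .
\]
For each fixed $j\ge3$, the $j$th cumulant of $(U-V)/v$ is $O(s^{1-j/2}+m^{1-j/2})$, which tends to zero. By the method of moments, $(U-V)/v$ converges in distribution to $N(0,1)$. So does $(U-V)/(vU)$, because $U\to_P1$. On the event that $(U-V)/(vU)\ge1$, identity \eqref{identity} gives
\[
\hat\gamma-\gopt\ge\theta\,\frac{U-V}{U}\ge\theta v\ge\rho ,
\]
and the probability of this event tends to $1-\Phi(1)$.
\end{proof}

\subsection{Proof of Proposition \ref{high}}\label{pf:high}

\begin{proof}
Since $s\ge n-1$, Lemma \ref{var} gives $\|QY\|^2/(\sigma^2s)\to_P1$. In particular, $QY\ne0$ with probability tending to one, and we work on that event.

Let $\lambda=2n\alpha$, write $X=(1_n,Z)$, and put $W=QZ$. For any $y\in\RR^n$, minimizing first over the intercept gives
\begin{align*}
y'(I-K)y&=\min_b\bigl\{\|y-Xb\|^2+\lambda b'Mb\bigr\}\\
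&=\min_c\bigl\{\|Qy-Wc\|^2+\lambda\|c\|^2\bigr\}
=\lambda\,y'Q(WW'+\lambda I)^{-1}Qy .
\end{align*}
Choose a nonrandom orthonormal basis $u_1,\dots,u_{n-1}$ of $1_n^\perp$ made of eigenvectors of $WW'=QXX'Q$, with eigenvalues $e_1\ge\dots\ge e_{n-1}$. Then
\begin{equation}\label{spectral}
Q=\sum_{j=1}^{n-1}u_ju_j',\qquad
I-K=\sum_{j=1}^{n-1}\frac{\lambda}{\lambda+e_j}\,u_ju_j' .
\end{equation}
Cauchy's interlacing theorem \citep[Section 4.3]{horn13} says that the eigenvalues of a symmetric matrix compressed to a hyperplane interlace those of the matrix. Here this means that $d_j\ge e_j\ge d_{j+1}$ for $j=1,\dots,n-1$.

(a) In this case $\gopt\to0$ and $\|QY\|^2/n\to_P\sigma^2$. Since $e_j\le d_2$ for $j\ge2$, \eqref{spectral} gives
\[
0\le1-R\le\frac{(u_1'Y)^2}{\|QY\|^2}+\frac{d_2}{\lambda}.
\]
The right side is $o_P(1)$, because $\EE(u_1'Y)^2\le\sigma^2+\delta^2=o(n)$. Thus $R\to_P1$ and $\bar\gamma\to_P0$. By \eqref{spectral}, $0\le R\le1$ and $0<\tr(I-K)<n$. So $0\le\bar\gamma_c\le\bar\gamma$, and $\bar\gamma_c\to_P0$ as well.

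(b) In this case $\gopt\to1$. Since every $e_j\ge d_n$, \eqref{spectral} gives $0\le R\le\lambda/d_n\to_P0$. Thus $\bar\gamma\to_P1$.
\end{proof}

\end{document}
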